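# How Much Can a Private Submodel Help? A Near-Tight Memory–Round Trade-off for Federated Learning with Model Splitting and Random Check-ins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-splitting privacy-amplified federated learning (MS-PAFL) keeps a private submodel on each client and releases a clipped, noised public submodel after each random check-in. Its published guarantees do not depend on the size of the private submodel, and they do not bound the error. We determine, up to logarithmic factors, the best accuracy that any local update rule and any server can reach in this framework, for high-dimensional Gaussian mean estimation with many clients. Suppose each client holds $n$ records, reads $m$ per check-in, and checks in with probability $p$ in each of $T$ rounds. At unchanged noise and privacy budget, $d_\alpha$ private parameters divide the minimax squared error of $d_p$ public parameters by

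$$\min\Big\{1+pT\min\Big(1,\frac{d_\alpha}{d_p}\Big),\ \frac nm,\ m\Big\},$$

up to logarithmic factors. This gain can be as large as $\sqrt n$. The lower bound rests on a time–space inequality for arbitrarily overlapping batches. The matching algorithm retains un-noised state yet keeps the full amplification from subsampling. We also show that random check-ins and secure aggregation each increase the memory that clients need.

## I. Introduction

Federated learning (FL) trains a model on data held by many clients, who communicate through a parameter server (PS). Differential privacy (DP) limits what their messages reveal, at a cost in accuracy. Random sampling of clients and records lowers that cost by amplifying the privacy of each message.

Li, Wang, Tian, Wang and Su [1] combine sampling with model splitting. In their MS-PAFL framework, a participating client runs $Q$ local steps on mini-batches of size $b$. It keeps $d_\alpha$ parameters, and it clips, perturbs and uploads the other $d_p$. The PS sees only the average and the number of uploads. With per-round privacy level $\epsilon_\ell$ and subsampling ratio $q$, their Theorem 3 states a total local privacy loss of order $q\epsilon_\ell\sqrt{pT}$. They argue that splitting and sampling together improve the privacy–utility trade-off, and they study the splitting ratio experimentally. That ratio appears in none of their bounds.

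We ask how large the improvement can be. We keep the check-ins, subsampling, clipping, noise and aggregation of [1], and optimize everything else. The private submodel is then the only place where a client can carry un-noised information from one batch to the next. Pooling batches makes an upload more informative at the same clipping norm. However, a small private submodel can pool only a few coordinates at a time, and each coordinate occupies it for several check-ins. We prove that no protocol avoids this competition for memory.

### A. Related works

*1) Privacy amplification and retained state.* Amplification by subsampling and by random check-ins was analyzed in [2], [3], and bounds through Gaussian mixtures were given in [4]. Commey [5] showed that un-noised state can invalidate per-step amplification, because one sampled record may affect many later messages. We therefore prove the privacy of our algorithm directly and do not rely on the theorems of [1].

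*2) Limits of private federated learning.* Optimal rates are known under user-level local privacy [6] and under record-level privacy [7], [8]. They correspond to the caps $n/m$ and $m$ in our formula, which we do not claim as new. They do not account for client memory, and our lower bound exceeds them by a factor of up to $\sqrt n$. Bietti et al. [9] show that local parameters help by fitting local models, which is a different benefit from the one studied here. Blanc [10] bounds the information released by memoryless queries on random subsamples. Chen et al. [11] quantify the communication cost of secure aggregation.

*3) Memory lower bounds.* Memory bounds are known for estimating sums in one pass [12] or a few ordered passes [13], for streaming Gaussian mean estimation [14], and for private streaming [15]. They constrain the party that produces the answer. Here the PS has unlimited memory and can send adaptive feedback, while clients revisit their records through any number of overlapping batches. To our knowledge, no trade-off between client memory and rounds was known for noisy aggregation.

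Our proof borrows several ideas. Grouping inputs by age goes back to the chronogram method [16], and charging information to the states that carry it is central to [12], [13]. We also use the Bayesian log-determinant bound [17] and the control of adaptive bias by mutual information [18].

### B. Contributions

- **Lower bound:** We bound the error of every protocol that uses the release mechanism of MS-PAFL. The bound is non-asymptotic and depends on the splitting ratio.
- **Matching algorithm:** Block pooling attains the bound up to logarithmic factors. It does so up to constants when the private submodel is absent or sufficiently large.
- **Separations:** Scheduled participation can beat random check-ins by nearly a factor $1/p$ at the same local privacy. Without secure aggregation, one private parameter can deliver the entire gain.

**Synopsis:** Table I lists the notation. Section II defines the model, Section III presents the algorithm, and Section IV states the results. Section V concludes, and the appendices contain the proofs.

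**Table I. Notations**

| Notation | Description |
|---|---|
| $N,\ n$ | Number of clients and records per client |
| $T,\ p$ | Number of rounds and check-in probability |
| $m=Qb,\ q=m/n$ | Records read per check-in and subsampling ratio |
| $d_p,\ d_\alpha$ | Dimensions of the public and private submodels |
| $\mathcal C,\ \sigma,\ R=\mathcal C/\sigma$ | Clipping threshold, noise level and their ratio |
| $w=\lceil\log_2(2n+1)\rceil$ | Bits per private parameter |
| $\Lambda=2+\ln(1/q)$ | Logarithmic factor in the lower bound |
| $v=d_p/(NpTR^2)$ | Effective noise variance per coordinate |
| $\varphi,\ \Phi$ | Standard Gaussian density and distribution function |
| $\lesssim,\ \gtrsim$ | Inequalities up to absolute constants |

## II. Preliminaries

### A. Protocols with an $S$-bit private submodel

Client $i$ holds $\mathcal D_i=(x_{i,1},\dots,x_{i,n})$ and a state in $\{0,1\}^S$, initialized independently of the data. A private submodel of dimension $d_\alpha$ corresponds to $S=wd_\alpha$. Round $t$ has three steps.

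(a) **Check-in.** Each client participates with probability $p$, by a fresh coin drawn in that round. Let $\mathcal X^t$ be the set of participants and $K_t=|\mathcal X^t|$.

(b) **Local update.** At its $k$-th check-in, client $i$ reads the records in an independent uniform $m$-subset $\mathcal B_{i,k}\subseteq[n]$. It computes a new state and a message $f_{i,t}\in\mathbb R^{d_p}$ with $\|f_{i,t}\|\le\mathcal C$. The update rule is arbitrary. It may use these records, the old state, all earlier broadcasts, the round number, the batch indices, the client's past check-in times and its private coins.

(c) **Aggregation.** Fresh $\mathcal N(0,\sigma^2I)$ noise, which the update rule does not see, is added to each message to form the upload. The PS observes $K_t$ and the average upload. It may broadcast any randomized function of its observations.

This class contains MS-PAFL with finite-precision private parameters. We call a rule *memoryless* if $S=0$. The calibration in [1] gives $R^2=\epsilon_\ell^2/(8\ln(1.25/\delta_\ell))$. Throughout, we assume $R\le1$ and $q\le1/2$.

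### B. Privacy

Neighboring datasets differ by the replacement of one record. Define

$$\mathsf P_\pm=(1-q)\,\mathcal N(0,1)+q\,\mathcal N(\pm R,1).$$

**Definition 1.** Both conditions below must hold for every client, every pair of neighboring datasets, and every way of generating broadcasts from that client's earlier check-ins and uploads.

- A protocol has *budget* $\rho$ if the Kullback–Leibler (KL) divergence between the two laws of the client's check-ins and uploads is at most $\rho$.
- A protocol is *amplified* if, given any pattern of $k$ check-ins, the two laws of the uploads are obtained from $(\mathsf P_+^{\otimes k},\mathsf P_-^{\otimes k})$ by a common randomized map.

The pair $(\mathsf P_+,\mathsf P_-)$ arises from the memoryless rule that sends $\pm\mathcal Ce_1$ when record 1 is sampled, with the sign of that record's first coordinate, and sends zero otherwise. Hence every local $(\epsilon,\delta)$ guarantee valid for all memoryless rules also holds for amplified protocols. Moreover,

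$$\mathrm{KL}(\mathsf P_+\|\mathsf P_-)\le\frac{q^2}{1-q}\int\frac{(\varphi(z-R)-\varphi(z+R))^2}{\varphi(z)}dz=\frac{4q^2\sinh R^2}{1-q}\le10q^2R^2 .$$

So amplified protocols have budget

$$\rho_0=10\,pTq^2R^2, \tag{1}$$

which is the scaling behind [1, Theorem 3]. Our algorithm is amplified, while our lower bound uses at most the weaker requirement of budget $\rho_0$.

### C. The learning task

The records are independent samples from $\mathcal N(\theta,I_{d_p})$, and the PS outputs an estimate $\hat\theta$. Its error is

$$\mathcal E=\sup_{\theta\in\Theta}\mathbb E\|\hat\theta-\theta\|^2,\qquad\Theta=[-n^{-1/2},n^{-1/2}]^{d_p}.$$

This is the excess risk for the squared loss. The set $\Theta$ has the scale that one client could resolve alone. Lower bounds on $\Theta$ hold on every larger set, and Corollary 3 extends the algorithm to $[-1,1]^{d_p}$.

The lower bound concerns large models and many clients:

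$$TR^2(1+pTR^2)\le d_p,\qquad v\le q^2. \tag{2}$$

For $T=100$, $\epsilon_\ell\le1$ and $\delta_\ell=10^{-4}$, the first condition holds once $d_p\ge4$. The second is equivalent to $N\rho_0\ge10d_p$.

### D. Standard facts

Information is measured in nats.

**(F1)** By the Donsker–Varadhan formula, $\mathbb E\psi(U,V)\le I(U;V)+\ln\mathbb Ee^{\psi(U',V)}$, where $U'$ is a copy of $U$ independent of $V$. Applying the formula to linear functions shows that if $\eta\sim\mathcal N(0,\gamma I)$, then $\mathbb E\|\mathbb E[\eta\mid V]\|^2\le2\gamma I(\eta;V)$.

**(F2)** Any estimate of a random $\theta\in\mathbb R^{d_p}$ from $V$ has mean squared error at least $\frac{d_p}{2\pi e}\exp(2h(\theta\mid V)/d_p)$, where $h$ is differential entropy.

**(F3)** Suppose the Fisher information of a regular model has trace at most $J$ on $[-a,a]^{d_p}$. The van Trees inequality [19] gives worst-case mean squared error at least $d_p^2/(J+\pi^2d_p/a^2)$.

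**(F4)** Suppose that for every test $\psi$ there is a test $\psi'$ with $\mathbb E_P\psi\le\mathbb E_M\psi'$ and $\mathbb E_{P'}\psi\ge\mathbb E_{M'}\psi'$. By Blackwell's theorem (see [20]), a common randomized map sends $(M,M')$ to $(P,P')$.

## III. Block Pooling

The clients work on one block of coordinates at a time. They first accumulate several batches in the private submodel and then transmit the pooled value repeatedly.

For $\tau$ batches $\mathcal B_1,\dots,\mathcal B_\tau$ and a block of at most $d_0$ coordinates, the message has entries

$$f_a=\frac{\mathcal C}{\sqrt{d_0}}\sin\Big(\frac{V_a}{2\sqrt{\tau m}}\Big),\qquad V_a=\sum_{r=1}^{\tau}\sum_{j\in\mathcal B_r}\operatorname{sign}(x_{j,a}) \tag{3}$$

for $a$ in the block, and zeros elsewhere. Here $x_{j,a}$ is coordinate $a$ of the client's $j$-th record. The sine keeps the norm at most $\mathcal C$, and the signs bound the influence of each record.

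**Algorithm 1: Block pooling**

1. Set $d_0=\min(d_\alpha,d_p)$ and $\tau=\lfloor\min\{pTd_0/(8d_p),\,1/q,\,m\}\rfloor$.
2. If $\tau=0$, reset $\tau=1$ and $d_0=d_p$. At every check-in, send (3) for the current batch. After round $T$, go to step 6.
3. Split the coordinates into $J=\lceil d_p/d_0\rceil$ blocks. Put $\ell=\lceil\tau/p\rceil$. Give each block $P=\lfloor T/(2\ell J)\rfloor$ phases of $2\ell$ rounds.
4. In the first half of a phase, each client starts from zero and accumulates the sums $V_a$ over its first $\tau$ check-ins.
5. A client that collected $\tau$ batches sends (3) at its first $\tau$ check-ins of the second half, or at all of them if there are fewer. Every other message is zero.
6. For each coordinate $a$, the PS computes $H_a$, the sum of coordinate $a$ of all uploads in the rounds reserved for transmitting it, divided by $N$. It outputs the $\hat\theta_a\in[-n^{-1/2},n^{-1/2}]$ for which $\mathbb E_{\hat\theta_a}H_a$ is closest to $H_a$.

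Since $|V_a|\le\tau m\le n$, each sum fits in one private parameter.

## IV. Privacy–Utility Analysis

Define the gain function

$$\Gamma(x)=\min\Big\{1+pT\min\Big(1,\frac{x}{d_p}\Big),\ \frac1q,\ m\Big\}.$$

### A. Lower bound

**Theorem 1.** *Suppose that (2) holds.*

*(a) Every protocol with an $S$-bit private submodel satisfies*

$$\mathcal E\gtrsim\frac{d_pv}{m\,\Gamma_0},\qquad\Gamma_0=\min\Big\{1+pT\min\Big(1,\frac{\Lambda S}{d_p}\Big),\ \frac1q\Big\}.$$

*(b) Every protocol with budget $\rho_0$ satisfies $\mathcal E\ge d_pv/(30m^2)$.*

*Proof:* See Appendices A–C. ∎

The new statement is (a). Its proof bounds the nuclear norm of the response of a client's entire message sequence to a shift of $\theta$. It then shows that an adaptive PS learns little beyond what this linear response carries. Part (b) is a standard van Trees argument.

**Remark 1** (Scope). Part (a) uses no privacy accounting, so no sharper accountant can overcome it at the same noise level. Its proof needs only batches of at most $m$ records, drawn independently of the data and the check-ins. It therefore covers sampling with replacement as well, with $q$ read as $m/n$.

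### B. Upper bound

**Theorem 2.** *Suppose that $pTR^2\le d_p$. For every $N$, Algorithm 1 is amplified, uses at most $d_\alpha$ private parameters, and satisfies $\mathcal E\lesssim d_pv/(m\,\Gamma(d_\alpha))$.*

*Proof:* See Appendix D. ∎

Combining the theorems gives the main result.

**Corollary 1** (Value of a private submodel). *Under (2), the least error $\mathcal E^\star$ of a protocol with $d_\alpha$ private parameters and budget $\rho_0$ satisfies*

$$\frac{d_p^2}{NpTmR^2\,\Gamma(w\Lambda d_\alpha)}\ \lesssim\ \mathcal E^\star\ \lesssim\ \frac{d_p^2}{NpTmR^2\,\Gamma(d_\alpha)}.$$

*The two expressions differ by a factor of at most $w\Lambda$. They coincide if $d_\alpha=0$, if $d_\alpha\ge d_p$, or if $pTd_\alpha/d_p\ge\min\{1/q,m\}$.*

**Remark 2** (Impact of the splitting ratio). Up to logarithmic factors, the private submodel gives no gain until $d_\alpha/d_p$ reaches $1/(pT)$. Past that point, and until the gain saturates, the optimal error decreases as $T^{-2}$ rather than $T^{-1}$. The largest gain is of order $\sqrt n$, attained at $Qb\asymp\sqrt n$. On the squared loss, the SGD update of the public submodel ignores the private one. MS-PAFL is then subject to the bound with $\Gamma=1$, and block pooling improves on it by a factor $\Omega(\Gamma(d_\alpha))$.

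**Remark 3** (Memory versus rounds). By (1), the upper bound is of order

$$\frac{d_p^2}{Nn^2\rho_0}\cdot\frac{m}{\Gamma(d_\alpha)}.$$

The first factor is the error forced by record-level privacy alone. Fix $R$ and $\rho_0$ as constants, so that (1) gives $m\asymp n/\sqrt{pT}$. Solving $\Gamma(d_\alpha)\gtrsim m$ shows that, within regime (2) and up to logarithmic factors, this error is reached exactly when

$$pT\gtrsim\min\big\{n^2,\ n+(n\,d_p/d_\alpha)^{2/3}\big\}.$$

Under the accounting of [1], memoryless clients thus need order $n^2$ check-ins. A private submodel of dimension $d_p/\sqrt n$ reduces this to order $n$.

### C. The role of check-ins, aggregation and initialization

**Corollary 2.** *Each of the following changes preserves the local budget $\rho_0$.*

*(a) Suppose that $1/p$ is an integer dividing $N$, $T$ and $d_p$, and that $TR^2\le d_p$. If $1/p$ equal fixed cohorts participate in turn, then $\mathcal E\lesssim d_pv/(m\,\Gamma(d_\alpha/p))$ is attainable.*

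*(b) Suppose that $d_p$ divides $N$ and that $pTR^2\le1$. If the PS sees each client's upload, then $\mathcal E\lesssim d_pv/(m\,\Gamma(d_p))$ is attainable with $d_\alpha=1$.*

*Proof:* For (a), give each cohort its own $pd_p$ coordinates and apply Theorem 2 with $(N,T,p,d_p)$ replaced by $(pN,pT,1,pd_p)$. For (b), assign $N/d_p$ clients to each coordinate and apply it with $(N,d_p)$ replaced by $(N/d_p,1)$. Both substitutions leave $v$ and $\rho_0$ unchanged. Sum the errors over the groups. ∎

**Remark 4** (Price of random participation). Take $pTd_\alpha=d_p$ and $\min\{pT,1/q,m\}\ge1/p$. Cohorts then gain a factor $\Omega(1/p)$, whereas Theorem 1 limits random check-ins to $O(w\Lambda)$. This comparison concerns local privacy, since a public schedule gives up the central benefit of hidden participation.

**Corollary 3** (No warm start). *For $N,T\ge2$, the conclusion of Theorem 2 is attainable on $[-1,1]^{d_p}$ with an additional error of $8d_p\exp(-cNpR^2/(nd_p))$, where $c>0$ is absolute.*

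*Proof:* See Appendix E. ∎

## V. Conclusions

We characterized how far a private submodel can improve the accuracy of the public submodel under the release mechanism of MS-PAFL. The benefit is governed by the number of check-ins times the splitting ratio, and it can be obtained without losing amplification by subsampling. A factor $w\Lambda$ separates our bounds when memory is the bottleneck, and we have not optimized constants. We do not prove optimality outside regime (2), which excludes small federations such as those simulated in [1].

## Appendix A: A Time–Space Inequality

Fix $0\le\beta\le1/4$. Let $X=(X_1,\dots,X_n)$ be centered jointly Gaussian vectors in $\mathbb R^{d_p}$, and define

$$\operatorname{Cov}(X_j,X_{j'})=\big(\mathbf 1\{j=j'\}-\beta/n\big)I,\qquad s=\frac1{1-\beta}\sum_jX_j. \tag{A.1}$$

The small negative correlation will be needed in Appendix B. Write $\vartheta+X$ for the dataset with records $\vartheta+X_j$. Differentiating the Gaussian density gives, for bounded $f$,

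$$\nabla_\vartheta\,\mathbb Ef(\vartheta+X)=\mathbb E[f(\vartheta+X)s^\top]. \tag{A.2}$$

Let $\|\cdot\|_*$ denote the nuclear norm, and let $\|F\|_{L^2}^2=\mathbb E\|F\|^2$.

**Lemma 1.** *Let $\mathcal B_1,\dots,\mathcal B_L\subseteq[n]$ be fixed sets of size at most $m$, and let $W_0$ be fixed. Suppose that the state $W_k\in\{0,1\}^S$ and the bounded vector $F_k$ are functions of $(W_{k-1},X_{\mathcal B_k})$. Then the stacked vector $F=(F_1,\dots,F_L)$ satisfies*

$$\|\mathbb E[Fs^\top]\|_*^2\le\|F\|_{L^2}^2\,\Psi(L),$$

*where $\Psi(L)=\min\{4md_p+6m\Lambda S(L-1),\ 2mLd_p,\ 2nd_p\}$.*

*Proof:* By duality, there is a matrix $U$ of operator norm at most 1 with $\|\mathbb E[Fs^\top]\|_*=\mathbb E\langle F,Us\rangle$. Split its rows into blocks $U_k$ matching the $F_k$. Their squared Frobenius norms sum to at most $d_p$.

*Step 1: Decompose by the time of last reading.* We have $\operatorname{Cov}(s,X_j)=I$ for every $j$. Comparing covariances shows that, for $A\subseteq[n]$,

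$$s_A:=\mathbb E[s\mid X_A]=\frac{\sum_{j\in A}X_j}{1-\beta|A|/n},\qquad\operatorname{Cov}(s_A)=\chi(|A|)\,I,$$

where $\chi(z)=z/(1-\beta z/n)$. On $[0,n]$ we have $0\le\chi'\le(1-\beta)^{-2}<2$.

Put $A_{u,k}=\mathcal B_{u+1}\cup\dots\cup\mathcal B_k$, with $A_{k,k}=\emptyset$. Since $F$ depends only on $X_{A_{0,L}}$,

$$\mathbb E\langle F,Us\rangle=\mathbb E\langle F,Us_{A_{0,L}}\rangle\le\|F\|_{L^2}\sqrt{2d_p\min(mL,n)}.$$

This gives the last two terms of $\Psi$.

For $1\le u\le k$, let $\xi_{u,k}=s_{A_{u-1,k}}-s_{A_{u,k}}$. For fixed $k$ these are Gaussian martingale differences, so they are independent, and $\xi_{u,k}$ is independent of $X_{A_{u,k}}$. Their covariances are $\gamma_{u,k}I$, with $\gamma_{u,k}\le2m$ and $\sum_u\gamma_{u,k}\le2n$. Splitting at $k-u=n/m$ gives

$$\sum_{u<k}\frac{\gamma_{u,k}}{k-u}\le2m\Big(1+\ln\frac nm\Big)+\frac mn\cdot2n=2m\Lambda. \tag{A.3}$$

Because $F_k$ depends only on $X_{A_{0,k}}$,

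$$\mathbb E\langle F,Us\rangle=\sum_k\sum_{u\le k}\mathbb E\langle F_k,U_k\xi_{u,k}\rangle. \tag{A.4}$$

By Cauchy–Schwarz, the terms with $u=k$ total at most $\|F\|_{L^2}\sqrt{2md_p}$.

*Step 2: Make the targets of different outputs independent.* Let $X'$ be independent of $X$, with the covariance in (A.1) but in the dimension of $F$. Set

$$\tilde X_j=UX_j+(I-UU^\top)^{1/2}X'_j.$$

Then $\tilde X$ has the same law as $X'$. In particular, its coordinate blocks $\tilde X^{(1)},\dots,\tilde X^{(L)}$ are independent.

The vector $\xi_{u,k}$ is a linear combination of the $X_j$ with scalar coefficients. Let $\eta_{u,k}$ be the same combination of the $\tilde X_j^{(k)}$. Then $\eta_{u,k}\sim\mathcal N(0,\gamma_{u,k}I)$, these vectors are independent over $u$, and

$$\mathbb E\langle F_k,U_k\xi_{u,k}\rangle=\mathbb E\langle F_k,\eta_{u,k}\rangle\le\|F_k\|_{L^2}\sqrt{2\gamma_{u,k}I_{u,k}}, \tag{A.5}$$

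where $I_{u,k}=I(\eta_{u,k};F_k)$. The inequality follows from (F1).

*Step 3: Charge information to the states that carry it.* Fix a cut $r$ with $1\le r<L$. For $r<k\le L$, let $\mathcal H_k$ be the $\sigma$-field generated by $X_{A_{r,k}}$ and $\tilde X^{(1)},\dots,\tilde X^{(k-1)}$. Let $\mathcal H_{L+1}$ be generated by $(X,\tilde X)$. These $\sigma$-fields increase with $k$.

The vector $\eta=(\eta_{u,k})_{u\le r}$ is uncorrelated with $X_{A_{r,k}}$, because $A_{r,k}\subseteq A_{u,k}$. It is also uncorrelated with the earlier blocks of $\tilde X$. Joint Gaussianity makes it independent of $\mathcal H_k$, and it is measurable with respect to $\mathcal H_{k+1}$. Finally, $F_k$ is a function of $W_r$ and $X_{A_{r,k}}$. Therefore

$$\sum_{u\le r}I_{u,k}\le I(\eta;F_k)\le I(\eta;W_r\mid\mathcal H_k)\le H(W_r\mid\mathcal H_k)-H(W_r\mid\mathcal H_{k+1}).$$

The sum over $k>r$ telescopes to at most $S\ln2$. A pair $u<k$ is counted by exactly $k-u$ cuts, so

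$$\sum_k\sum_{u<k}(k-u)I_{u,k}\le(L-1)S\ln2. \tag{A.6}$$

*Step 4: Combine.* Apply Cauchy–Schwarz to (A.5), first over $u$ using (A.3) and then over $k$ using (A.6). The terms of (A.4) with $u<k$ total at most

$$\sum_k\|F_k\|_{L^2}\sqrt{4m\Lambda\sum_{u<k}(k-u)I_{u,k}}\le\|F\|_{L^2}\sqrt{3m\Lambda S(L-1)}.$$

Adding the terms with $u=k$ and squaring gives the first term of $\Psi$. ∎

## Appendix B: Proof of Theorem 1(a)

Let $\theta$ be uniform on $\Theta$. We reveal to the PS a noisy copy $\theta'=\theta+\alpha G$, where $G\sim\mathcal N(0,I)$ is independent of $\theta$ and of the whole execution. Choose

$$\alpha^2=\frac v{6m\Gamma_0},\qquad\beta=n\alpha^2.$$

Since $v\le q^2$, we have $\beta\le v/(6q)\le1/4$ and $\beta^2\le v$. We show that the execution adds only $O(d_p)$ nats to what $\theta'$ reveals.

The following lemma linearizes an arbitrary update rule with an error that does not depend on the dimension.

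**Lemma 2.** *Let $f$ be a measurable function of one dataset with $\|f\|\le\mathcal C$. For fixed $\theta$, let $\mu$ be its mean under $\mathcal N(\theta,I)^{\otimes n}$. Let $\nu(\vartheta)=\mathbb Ef(\vartheta+X)$, with $X$ as in (A.1). Then, with $\Delta$ the Laplacian,*

$$\mathbb E_G\big\|\mu-\nu(\theta')-\alpha^2\Delta\nu(\theta')+\alpha\nabla\nu(\theta')G\big\|^2\le\beta^2\mathcal C^2.$$

*Proof:* The dataset $\theta+\alpha G+X$ has law $\mathcal N(\theta,I)^{\otimes n}$. Its standardized sample mean $\bar Z$ has correlation $\sqrt\beta$ with $G$. Its residuals about the sample mean are independent of $(G,\bar Z)$.

Expand $\mathbb E[f\mid\bar Z]=\sum_rg_r(\bar Z)$ into Hermite components. Then $g_0=\mu$ and $\sum_r\|g_r\|_{L^2}^2\le\mathcal C^2$. Mehler's formula gives

$$\nu(\theta+\alpha G)=\sum_r\beta^{r/2}g_r(G).$$

The operator $\Delta_G-G\cdot\nabla_G$ multiplies $g_r$ by $-r$. The expression inside the norm therefore equals $\sum_{r\ge2}(r-1)\beta^{r/2}g_r(G)$. The claim follows by orthogonality, since $(r-1)^2\beta^r\le\beta^2$ for $r\ge2$ and $\beta\le1/4$. ∎

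*Step 1: Normalize the observations.* Let $\Omega$ collect all check-ins, batch indices and coins, but not the added noise. In a nonempty round, rescale the average upload to

$$Y_t=M_t+Z_t,\qquad M_t=\frac1{\sigma\sqrt{K_t}}\sum_{i\in\mathcal X^t}f_{i,t}(\mathcal D_i),$$

where $Z_t$ is a fresh standard Gaussian. In an empty round, set $M_t=0$ and draw $Z_t$ independently. The view of the PS is a function of $(Y,\Omega)$.

Define $f_{i,t}(\cdot)$ for every client, including absent ones, as the message it would send if it checked in at round $t$. We regard it as a function of the dataset, with $Y_{<t}$ and $\Omega$ held fixed and the earlier states recomputed from that dataset. It does not depend on the check-ins of round $t$ or later.

Let $\mu_t$ and $\nu_t$ be the quantities of Lemma 2 for the function $N^{-1}\sum_if_{i,t}(\cdot)$. Put

$$b_t=\frac{\sqrt{K_t}}\sigma(\nu_t+\alpha^2\Delta\nu_t)(\theta'),\qquad A_t=-\frac{\alpha\sqrt{K_t}}\sigma\nabla\nu_t(\theta'),\qquad e_t=M_t-b_t-A_tG.$$

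Both $b_t$ and $A_t$ are functions of $(Y_{<t},\theta',\Omega)$.

*Step 2: Bound the residuals.* With $\bar f_t=N^{-1}\sum_if_{i,t}(\mathcal D_i)$, write

$$e_t=\Big(M_t-\frac{\sqrt{K_t}}\sigma\bar f_t\Big)+\frac{\sqrt{K_t}}\sigma(\bar f_t-\mu_t)+\Big(\frac{\sqrt{K_t}}\sigma\mu_t-b_t-A_tG\Big).$$

Given all potential messages and $K_t$, the participants form a uniform $K_t$-subset. The first term therefore has second moment at most $R^2$. By Lemma 2, the third has second moment at most $NpR^2\beta^2$.

For the second term, note that the datasets are independent given $(\theta,\Omega)$. Hence

$$I(\mathcal D_{1:N};Y\mid\theta,\Omega)\le\sum_iI(\mathcal D_i;Y\mid\mathcal D_{-i},\theta,\Omega)\le\sum_t\mathbb E\sum_{i\in\mathcal X^t}\frac{R^2}{2K_t}\le\frac{TR^2}2.$$

The middle inequality compares the law of $Y$ with its law when client $i$ always sends zero, using the chain rule for KL divergence.

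Now fix $(\theta,\Omega)$ and a value of $Y_{<t}$, and draw the datasets independently. The variable $N\|\bar f_t-\mu_t\|$ has mean at most $\sqrt N\mathcal C$, and it changes by at most $2\mathcal C$ when one dataset changes. By the bounded-differences inequality, its deviation $D$ from that mean is sub-Gaussian with variance proxy $N\mathcal C^2$. Thus $\mathbb E\exp(D^2/(4N\mathcal C^2))\le\sqrt2$.

In the actual execution, (F1) then gives $\mathbb ED^2\le2N\mathcal C^2(TR^2+\ln2)$, and so

$$\mathbb E\|\bar f_t-\mu_t\|^2\le\frac{2N\mathcal C^2+2\mathbb ED^2}{N^2}\le\frac{\mathcal C^2(5+4TR^2)}N.$$

The count $K_t$ is independent of $\bar f_t-\mu_t$, so the second term has second moment at most $pR^2(5+4TR^2)$. By (2) and $\beta^2\le v$,

$$\sum_t\mathbb E\|e_t\|^2\le3\big[TR^2+pTR^2(5+4TR^2)+NpTR^2\beta^2\big]\le21d_p. \tag{B.1}$$

*Step 3: Bound the linear response.* Let $A$ be the vertical stack of the $A_t$. Fix $(Y,\theta',\Omega)$ and a client $i$ with $L_i-1$ check-ins.

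Consider the rounds preceded by exactly $k-1$ of its check-ins. In all of them, $f_{i,t}$ depends on the data only through the same state and the same batch $\mathcal B_{i,k}$. Stack the vectors $(\sqrt{K_t}/\sigma)f_{i,t}(\theta'+X)$ for these rounds into $F^i_k$. Lemma 1 applies to $F^i$, and $\|F^i\|^2\le R^2\sum_tK_t$.

By (A.2), $A=-(\alpha/N)\sum_i\mathbb E_X[F^is^\top]$. Since $\Psi$ is concave, $\mathbb E\Psi(L_i)\le\Psi(1+pT)\le6md_p\Gamma_0$. The triangle and Cauchy–Schwarz inequalities give

$$\mathbb E\|A\|_*\le\alpha\sqrt{NpTR^2\cdot6md_p\Gamma_0}=d_p.$$

Applying $\ln(1+z^2)\le z$ to each singular value yields

$$\mathbb E\ln\det(I+A^\top A)\le d_p. \tag{B.2}$$

*Step 4: Bound the information.* Given $(\theta',\Omega)$, define

$$\mathsf Q(y)=\int\prod_t\varphi\big(y_t-b_t(y_{<t})-A_t(y_{<t})g\big)\,\varphi(g)\,dg.$$

This is a probability density, as one sees by integrating out $y_T,\dots,y_1$ in turn. For fixed $y$, the integrand is Gaussian in $g$ with precision matrix $I+A^\top A$. Completing the square shows that, for every $g$,

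$$\mathsf Q(y)\ge\det(I+A^\top A)^{-1/2}\,e^{-\|g\|^2/2}\prod_t\varphi(y_t-b_t-A_tg).$$

Take $y=Y$ and $g=G$. The true density of $Y$ given the datasets and $(\theta,\theta',\Omega)$, evaluated at $Y$, is $\prod_t\varphi(Z_t)$. Mutual information is at most the expected KL divergence to any reference law, so

$$\begin{aligned}I(\theta;Y\mid\theta',\Omega)&\le\mathbb E\ln\frac{\prod_t\varphi(Z_t)}{\mathsf Q(Y)}\\&\le\frac12\mathbb E\Big[\sum_t\big(\|Z_t+e_t\|^2-\|Z_t\|^2\big)+\|G\|^2+\ln\det(I+A^\top A)\Big]\le12d_p.\end{aligned}$$

The last step uses (B.1), (B.2) and the independence of $Z_t$ and $e_t$.

*Step 5: Conclude.* Put $a=n^{-1/2}$, so that $\alpha\le a$. Each coordinate of $\theta'$ has variance $a^2/3+\alpha^2\le4a^2/3$. Hence

$$h(\theta\mid\theta',\Omega)=h(\theta)+h(\alpha G)-h(\theta')\ge d_p\ln(\sqrt3\,\alpha).$$

By Step 4 and (F2),

$$\mathcal E\ge\frac{3e^{-24}}{2\pi e}\,d_p\alpha^2\gtrsim\frac{d_pv}{m\Gamma_0}.\qquad\blacksquare$$

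## Appendix C: Proof of Theorem 1(b)

Let $\mathcal V$ consist of all check-ins, all individual uploads and the coins of the PS. Its likelihood given the data is a product of one factor per client. For fixed $\theta$, the datasets are therefore independent given $\mathcal V$.

The score of $\mathcal V$ is $\sum_i\mathbb E[s_i\mid\mathcal V]$, where $s_i=\sum_j(x_{i,j}-\theta)$. Conditional independence makes the summands orthogonal, since their expected inner products equal $\mathbb E\langle s_i,s_{i'}\rangle=0$.

Condition on all records other than $x_{i,j}$ and on all randomness of the PS and the other clients. These variables are independent of $x_{i,j}$, and they determine a broadcast rule as in Definition 1. Convexity of KL divergence gives $I(x_{i,j};\mathcal V)\le\rho_0$. By Cauchy–Schwarz and (F1), the trace of the Fisher information is at most

$$n\sum_{i,j}\mathbb E\big\|\mathbb E[x_{i,j}-\theta\mid\mathcal V]\big\|^2\le2Nn^2\rho_0=\frac{20m^2d_p}v.$$

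Also, $\pi^2nd_p\le10m^2d_p/v$ because $v\le q^2$. Fact (F3) completes the proof. ∎

## Appendix D: Proof of Theorem 2

Put $\lambda=1/(2\sqrt{\tau m})$. In both branches of the algorithm, $\tau\le m$ and $\tau m\le n$.

*Step 1: Privacy.* Fix the check-ins and two datasets that differ at index $j$. Consider a phase in which the client collects $\tau$ batches. In the memoryless branch, treat each check-in as such a phase.

Generate each batch as follows. Draw a uniform $m$-subset of $[n]\setminus\{j\}$ and mark a uniform element of it. Then swap the marked element for $j$ with probability $q$. The result is a uniform $m$-subset of $[n]$. Condition on the initial subsets and marks, and let $\omega\in\{0,1\}^\tau$ record the swaps, with $|\omega|$ their number.

Given $\omega$, the uploads of the phase, divided by $\sigma$, have laws $\mathcal N(u_\omega,I)$ and $\mathcal N(u'_\omega,I)$ under the two datasets, and $u_0=u'_0$. A swap changes each $V_a$ by at most 2, so it moves (3) by at most $2\lambda\mathcal C$. The message is sent at most $\tau$ times. Hence

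$$\max\{\|u_\omega-u_0\|,\|u'_\omega-u_0\|\}\le2\lambda R\sqrt\tau\,|\omega|=\frac{|\omega|R}{\sqrt m}\le r_\omega:=\frac{|\omega|R}{\sqrt\tau}.$$

We now use a mixture comparison of the kind in [4]. Suppose a test accepts with probability $\Phi(z)$ under $\mathcal N(u_0,I)$. By the Neyman–Pearson lemma, it accepts with probability at most $\mathbb E_\omega\Phi(z+r_\omega)$ under the first dataset, and at least $\mathbb E_\omega\Phi(z-r_\omega)$ under the second.

These two numbers are the probabilities of $[-z,\infty)$ under the mixtures $\mathbb E_\omega\mathcal N(\pm r_\omega,1)$. Those mixtures are the laws of $\tau^{-1/2}$ times a sum of $\tau$ independent draws from $\mathsf P_\pm$. By (F4), the phase is a post-processing of $(\mathsf P_+^{\otimes\tau},\mathsf P_-^{\otimes\tau})$. This remains true after averaging over the subsets and marks, whose law does not depend on the data.

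Given the data and the check-ins, the phases are independent. Each phase with a nonzero message contains at least $\tau$ check-ins, and all other uploads are pure noise. The protocol is therefore amplified.

*Step 2: Slope of the response.* Let $g(\theta_a)=\mathbb E\sin(\lambda V_a)$. The signs in (3) are independent across distinct records, with mean $\mu=2\Phi(\theta_a)-1$ satisfying $\mu^2\le1/n$.

Let $\kappa_j$ be the number of the $\tau$ batches that contain $j$. Then $\sum_j\kappa_j=\tau m$ and

$$\mathbb E\sum_j\kappa_j^2\le n(\tau q+\tau^2q^2)\le2\tau m.$$

Let $V_{-j}$ be $V_a$ with record $j$ omitted. Conditionally on the batches, the bound $\cos z\ge1-z^2/2$ gives

$$\frac{d}{d\mu}\mathbb E\sin(\lambda V_a)=\sum_j\frac12\mathbb E\int_{-\lambda\kappa_j}^{\lambda\kappa_j}\cos(\lambda V_{-j}+z)\,dz\ge\sum_j\lambda\kappa_j\Big(1-\frac{\lambda^2}2\big(\mathbb EV_{-j}^2+\kappa_j^2\big)\Big).$$

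Here $\mathbb EV_{-j}^2+\kappa_j^2\le\sum_{j'}\kappa_{j'}^2+\mu^2(\tau m)^2\le\sum_{j'}\kappa_{j'}^2+\tau m$. After averaging over the batches, the derivative is at least $\frac58\lambda\tau m$. Since $d\mu/d\theta_a\ge2\varphi(1)$,

$$g'(\theta_a)\ge\sqrt{\tau m}/7\qquad\text{for }|\theta_a|\le n^{-1/2}. \tag{D.1}$$

*Step 3: Error with pooling.* From $d_p/d_0\le J\le2d_p/d_0$ and $\tau/p\le\ell\le2\tau/p$, we obtain $P\ge1$ and

$$\frac{pTd_0}{16d_p}\le\tau P\le\frac{pTd_0}{2d_p}. \tag{D.2}$$

A binomial variable is at least the integer part of its mean with probability at least $1/2$. Each half-phase thus has at least $\tau$ check-ins with probability at least $1/2$. The expected number $\bar\tau$ of transmissions of (3) per client and phase is therefore at least $\tau/4$.

The statistic $H_a$ averages $N$ independent client contributions, and

$$\mathbb EH_a=\frac{\mathcal CP\bar\tau}{\sqrt{d_0}}\,g(\theta_a),\qquad\operatorname{Var}H_a\le\frac1N\Big(\frac{\mathcal C^2\tau^2P^2}{d_0}+\sigma^2p\ell P\Big)\le\frac{3\sigma^2\tau P}N.$$

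The last step uses (D.2) and $pTR^2\le d_p$. Projecting $H_a$ onto the range of its mean and inverting gives mean squared error at most the variance divided by the squared minimum slope. By (D.1) and (D.2),

$$\mathbb E(\hat\theta_a-\theta_a)^2\lesssim\frac{d_0}{NR^2\,\tau P\,\tau m}\lesssim\frac v{\tau m}.$$

In this branch $pTd_0/d_p\ge8$, so $\tau\ge\Gamma(d_\alpha)/18$. Summing over $a$ proves the bound.

*Step 4: Error without pooling.* In the memoryless branch, $\Gamma(d_\alpha)\le9$ and $\mathbb EH_a=\mathcal CpT\,g(\theta_a)/\sqrt{d_p}$. Moreover,

$$\operatorname{Var}H_a\le\frac1N\Big(\frac{\mathcal C^2(pT+p^2T^2)}{d_p}+\sigma^2pT\Big)\le\frac{3\sigma^2pT}N.$$

By (D.1) with $\tau=1$, the error per coordinate is $O(v/m)$. ∎

## Appendix E: Proof of Corollary 3

Designate $\lfloor N/2\rfloor$ pilot clients. In round 1, each participating pilot sends $\mathcal C\operatorname{sign}(x)/(2\sqrt{d_p})$, where $x$ is a uniform record of its batch. All other messages in round 1, and all later pilot messages, are zero. A swap moves a pilot message by at most $\mathcal C$, so the mixture comparison in Appendix D applies with $\tau=1$.

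Coordinate $a$ of the first-round sum, divided by $\sigma$, has mean $\lfloor N/2\rfloor pR\,(2\Phi(\theta_a)-1)/(2\sqrt{d_p})$. Each summand is a Bernoulli$(p)$ variable times the sum of a standard Gaussian and a term bounded by $1/2$. The centered log-moment generating function of the sum is thus $O(Npz^2)$ for $|z|\le1$.

Inverting the mean and applying the Chernoff bound gives an estimate $\tilde\theta_a$ with

$$\mathbb P\big(|\tilde\theta_a-\theta_a|>n^{-1/2}\big)\le2\exp\big(-cNpR^2/(nd_p)\big).$$

The other clients' data are independent of $\tilde\theta$. They run Algorithm 1 for the remaining rounds on the records $x-\tilde\theta$, and the idle pilots at most double the noise variance. The PS adds $\tilde\theta$ back and clamps each coordinate to $[-1,1]$. Appendix D applies to each coordinate on which the pilot estimate succeeded. Every other coordinate has squared error at most 4. ∎
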